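\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Transshipment Games with Skewed and Dependent Demands: A Single Crossing Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a transshipment coalition of identical newsvendors grows from $m$ to $n$ members, each member may order more or less than before. We prove that the direction changes exactly once as the critical fractile increases, from more to less, if the demands are exchangeable, have finite means, and have a joint density $\Lambda^{-(n+1)}$ with $\Lambda$ convex. This covers every exchangeable log-concave density, however skewed. The exponent $n+1$ cannot be lowered. The proof rests on a general theorem: if $(U,V)$ has finite means and a density $\Lambda^{-3}$ with $\Lambda$ convex, and $\E[V\mid U]=U$, then the difference of the two distribution functions changes sign exactly once.
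\end{abstract}

\section{Introduction}

\citet{HKH} asked how the size of a transshipment coalition affects the optimal quantities of its members. For identical newsvendors with normal demands, they showed that growth lowers the quantities if the critical fractile exceeds $1/2$, and raises them if it is below $1/2$. The reason is that the distribution functions of two average demands cross only at the mean. The peakedness theorem of \citet{Proschan} gives the same ordering for independent demands with a symmetric log-concave density.

Much less is known without symmetry. \citet{GM} found that pooling can raise inventory under exponential demands, and \citet{YS} showed that right-skewed demands can produce this \emph{inventory anomaly} at any critical fractile of at least $1/2$.\footnote{See also S.~K. Bar-Lev, E. Schulte-Geers and W. Stadje, \emph{On the demand pooling anomaly in inventory theory}, which we know only by its title.} \citet{Zhang} extended several results of \citet{DR} on transshipment to general demands. \citet{CR} studied the value of pooling under general dependence, and set aside the effect on quantities as less tractable. For two newsvendors, \citet{AGK} described that effect under the hypothesis that it vanishes at just one critical fractile, and gave numerical examples where the hypothesis fails. The closest crossing theorems we know concern independent gamma variables: \citet{DP} proved that the distribution function of their average crosses that of any other weighted average once, and \citet{Yu} extended this to weights ordered by majorization when the shape parameter is at least one.

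This paper proves single crossing for any two coalition sizes without symmetry, independence, or a parametric family. It assumes exchangeable demands with finite means and a convexity condition, weaker than log-concavity, which is stated with the game in Section 2. Section 3 proves the crossing theorem from an inequality for the mass of a quadrant, and shows that expected transshipments are unimodal in the quantity. Section 4 shows that growth moves the quantity weakly towards a \emph{pivot} that depends on the two sizes but not on prices or on the transportation cost. It also shows that the exponent in the convexity condition is best possible for every pair of sizes. Section 5 treats independent log-concave demands. There the pivot is a single point, and we determine when the whole sequence of quantities is monotone. If the smaller size divides the larger, the fractile at which the direction changes lies between $0.2846\ldots$ and $0.7153\ldots$, and these bounds are sharp.

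\section{Cooperative Transshipment Games}

We use the model of \citet{HKH}. Each newsvendor buys at unit cost $c$, sells at price $r$, and salvages at value $\nu$, where $\nu<c<r$. Once the demands $D_1,\dots,D_n$ are known, members of a coalition can move stock among themselves at unit cost $t$, where $0\le t<r-\nu$. A unit moved from a surplus to a shortage earns $p=r-\nu-t$. The newsvendors are identical in the sense that their demands are exchangeable, with a finite mean $\mu$.

If the members order $x_1,\dots,x_n$, they transship $\sum_i(x_i-D_i)_+-(\sum_i(x_i-D_i))_+$ units and earn
\[
(r-c)\sum_i x_i-t\sum_i(x_i-D_i)_+-p\Big(\sum_i(x_i-D_i)\Big)_+ .
\]
The expectation is concave and symmetric in the $x_i$, so it is optimal to order a common quantity $X$. Let $F_n$ be the distribution function of $\bar D_n=(D_1+\dots+D_n)/n$. The expected transshipment amount is
\begin{equation}\label{omega}
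\omega_n(X)=n\int_{-\infty}^X\big(F_1(x)-F_n(x)\big)\,dx .
\end{equation}
Write $R=(r-c)/(r-\nu)$ for the critical fractile and $\gamma=t/(r-\nu)\in[0,1)$. When the demands have a joint density, the optimal common quantity $X_n$ solves
\begin{equation}\label{foc}
R=H_n(X_n),\qquad\text{where } H_n=\gamma F_1+(1-\gamma)F_n .
\end{equation}
When $R$ varies below, $\gamma$ is held fixed.

\subsection{Demand Distributions}

Call a random vector in $\R^d$ \emph{$(-1)$-concave} if it has a density $\Lambda^{-(d+1)}$, where $\Lambda:\R^d\to(0,\infty]$ is convex. By the characterization of \citet{Borell}, the image of such a vector under a linear map onto $\R^k$ is $(-1)$-concave in $\R^k$. Every log-concave density belongs to this class, since the exponential of a convex function is convex. So do the multivariate Student and Pareto densities with tail index at least one, and the normalized restrictions of all these to convex sets.

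We call $(D_1,\dots,D_n)$ \emph{admissible} if it is exchangeable, has a finite mean, and is $(-1)$-concave. The interior $I_n$ of the support of $\bar D_n$ is then an interval contained in $I_1$, and $F_n$ increases strictly on it. Thus $H_n$ is continuous and increases strictly wherever $0<H_n<1$, and (\ref{foc}) has a unique solution.

A function $\Lambda^{-3}$ on $\R^2$ will be called \emph{regular} if $\Lambda$ is smooth, convex and Lipschitz, and $\Lambda(z)\ge\lambda(1+|z|)$ for some $\lambda>0$. A regular function is of exact order $(1+|z|)^{-3}$, and its gradient is $O((1+|z|)^{-4})$. These bounds justify the differentiations under the integral sign in Section 3.

\begin{lemma}\label{approx}
Let $f=\Lambda^{-3}$ be the density of a $(-1)$-concave pair, and let $K$ be the interior of its support. There are regular functions $f_j$, all bounded by one multiple of $(1+|z|)^{-3}$, that converge to $f$ at every point not on the boundary of $K$.
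\end{lemma}

\begin{proof}
Fix a disc $\Delta$ on which $\Lambda\le L<\infty$. If $\Lambda(z)=\tau<1$, then $\Lambda\le(1+L)\tau$ on $(1-\tau)z+\tau\Delta$. Hence $1\ge\operatorname{area}(\Delta)(1+L)^{-3}\tau^{-1}$, and so $\inf\Lambda>0$. The convex set $\{\Lambda\le L+1\}$ has finite area and nonempty interior, so it is bounded. Convexity now gives $\Lambda(z)\ge\lambda(1+|z|)$ for some $\lambda>0$.

For $j\ge\lambda$, the function $\inf_w\{\Lambda(w)+j|z-w|\}$ is convex and $j$-Lipschitz, obeys the same lower bound, and tends to $\Lambda(z)$ off the boundary of $K$. Convolve it with a smooth symmetric probability density supported in the disc of radius $j^{-2}$. This raises it by between $0$ and $1/j$. Call the result $\Lambda_j$, and take $f_j=\Lambda_j^{-3}$.
\end{proof}

\section{Expected Transshipments}

By (\ref{omega}) and (\ref{foc}), transshipments and quantities both depend on the sign of $F_n-F_m$. We determine that sign from the following inequality. It implies $Aq\le h^2$, which is an infinitesimal form of the theorem of \citet{Busemann} and of its functional version by \citet{Ball}. The proof cuts a quadrant into segments that all satisfy the same linear constraint, an idea taken from the localization method of \citet{LS}.

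\begin{lemma}\label{quad}
For a regular function $f$, let
\begin{gather*}
C=\int_0^\infty\!\!\int_0^\infty f(u,v)\,du\,dv,\qquad h=\int_0^\infty f(0,v)\,dv,\qquad q=\int_0^\infty f(u,0)\,du,\\
M=\int_0^\infty vf(0,v)\,dv,\qquad A=-\int_0^\infty v\,\partial_uf(0,v)\,dv .
\end{gather*}
Then
\[
\frac{q}{C^2}+\frac{A}{M^2}\le\frac{2h}{CM}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=M/C$ and $f_0(v)=f(0,v)$. We must show that $A+\kappa^2q\le2\kappa h$.

\emph{Step 1: a family of segments.} For $v>0$ and $\sigma\in\R$, let
\[
W(v,\sigma)=\int_0^\infty\!\!\int_0^{(v-\sigma u)_+}f(u,y)\,dy\,du .
\]
Set $\ell=v/\sigma$ if $\sigma>0$, and $\ell=\infty$ otherwise. The function $W$ has continuous partial derivatives
\[
\partial_vW=\int_0^\ell f(u,v-\sigma u)\,du,\qquad \partial_\sigma W=-\int_0^\ell uf(u,v-\sigma u)\,du<0,
\]
and it falls from $C$ to $0$ as $\sigma$ runs through $\R$. Therefore
\begin{equation}\label{slope}
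\kappa\,W(v,\sigma(v))=\int_0^v yf_0(y)\,dy
\end{equation}
defines a continuously differentiable function $\sigma(v)$, and with it $\ell(v)$. Fix $v$, and let
\[
g(u)=(1-\sigma'u)f(u,v-\sigma u),\qquad\text{where }\sigma=\sigma(v),\ \sigma'=\sigma'(v).
\]
Differentiating (\ref{slope}) gives
\begin{equation}\label{balance}
\int_0^\ell g(u)\,du=\frac{v\,g(0)}{\kappa}.
\end{equation}
The function $g$ may become negative. On the interval where it is positive, $g^{-1/2}$ is convex, because $(a,b)\mapsto a^{3/2}b^{-1/2}$ is convex for $a,b>0$ and increasing in $a$.

\emph{Step 2: the tangent bound.} Let $\theta=-g'(0)/(2g(0))$. We claim that
\begin{equation}\label{theta}
\theta+1/\ell\le\kappa/v .
\end{equation}
We may assume that the left side is positive. Then $1+\theta u>0$ on $[0,\ell)$. Since $g^{-1/2}$ lies above its tangent at $0$, we have $g(u)\le g(0)(1+\theta u)^{-2}$ there; this is trivial where $g\le0$. Hence $\int_0^\ell g\le g(0)/(\theta+1/\ell)$, and (\ref{balance}) gives the claim.

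Now $g'(0)=\partial_uf(0,v)-(\sigma f_0)'$ and $v/\ell=\sigma_+$. So (\ref{theta}) says that $-v\,\partial_uf(0,v)+v(\sigma f_0)'\le2(\kappa-\sigma_+)f_0$. Adding $\sigma f_0$ to both sides gives
\begin{equation}\label{tangent}
-v\,\partial_uf(0,v)+(v\sigma f_0)'\le(2\kappa-|\sigma|)f_0 .
\end{equation}

\emph{Step 3: the chord bound.} Let $Q(v)=\int_0^{\ell(v)}f(u,0)\,du$. Since $f(u,0)=O(u^{-3})$, this is a continuously differentiable function of $\sigma(v)/v$, and hence of $v$. We have $Q'=0$ where $\sigma\le0$, and $Q'=g(\ell)/\sigma$ where $\sigma>0$. Suppose that $\sigma>0$ and $g(\ell)>0$. Then $g^{-1/2}$ lies below its chord on $[0,\ell]$, so $\int_0^\ell g\ge\ell\sqrt{g(0)g(\ell)}$. By (\ref{balance}), $\kappa^2g(\ell)\le\sigma^2g(0)$. In every case, therefore, $\kappa^2Q'\le|\sigma|f_0$. Together with (\ref{tangent}), this gives
\begin{equation}\label{sum}
-v\,\partial_uf(0,v)+\big(v\sigma f_0+\kappa^2Q\big)'\le2\kappa f_0 .
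\end{equation}

\emph{Step 4: the boundary terms.} As $v\to0$, we have $W(v,\sigma)\sim f(0,0)v^2/(2\sigma)$ for each fixed $\sigma>0$. By (\ref{slope}) and the monotonicity of $W$, it follows that $\sigma(v)\to\kappa$. Thus $v\sigma f_0+\kappa^2Q\to0$.

As $v\to\infty$, we have $W(v,\sigma(v))\to C$. This forces $\ell(v)\to\infty$, so $Q\to q$. By regularity there is a constant $L$ with $f(u,y)\le Lf_0(y)$ for all $u,y\ge0$. If $\sigma(v)<0$, then
\[
\frac1\kappa\int_v^\infty yf_0(y)\,dy=C-W=\int_v^\infty\!\!\int_0^{(y-v)/|\sigma|}f(u,y)\,du\,dy\le\frac{L}{|\sigma|}\int_v^\infty yf_0(y)\,dy .
\]
Hence $\sigma\ge-L\kappa$ everywhere. Since $vf_0(v)\to0$, the lower limit of $v\sigma f_0+\kappa^2Q$ at infinity is at least $\kappa^2q$. Integrating (\ref{sum}) over $(0,\infty)$ completes the proof.
\end{proof}

We now apply the lemma to two opposite quadrants whose common corner moves along a regression curve.

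\begin{theorem}\label{mono}
Let $(U,V)$ be $(-1)$-concave with density $f=\Lambda^{-3}$, and let $I$ be the interior of the support of $U$. For $x\in I$, define $e(x)=\int vf(x,v)\,dv\big/\int f(x,v)\,dv$ and
\[
T(x)=P\big(U\le x,\ V>e(x)\big),\qquad B(x)=P\big(U>x,\ V\le e(x)\big).
\]
Then $T$ and $B$ are positive, and $1/B-1/T$ is nondecreasing on $I$. Consequently the sign of $F_U(x)-F_V(e(x))=T(x)-B(x)$ is nondecreasing on $I$.
\end{theorem}

\begin{proof}
First let $f$ be regular, of any total mass, and let $y=y(x)$ be a continuously differentiable curve. Let $T$ and $B$ be the masses of $\{u\le x,\,v>y\}$ and $\{u>x,\,v\le y\}$. Write $h_+,q_+,M_+,A_+$ for the quantities of Lemma \ref{quad} for $f(x-u,y+v)$, and $h_-,q_-,M_-,A_-$ for those for $f(x+u,y-v)$. Differentiation along the curve gives
\[
T'=h_+-y'q_+,\quad M_+'=A_+-y'h_+,\quad B'=-h_-+y'q_-,\quad M_-'=-A_-+y'h_- .
\]
Where $y'\ge0$, Lemma \ref{quad} yields
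\begin{align}
\frac{T'}{T^2}-y'\frac{M_+'}{M_+^2}
&=\frac{h_+}{T^2}-y'\Big(\frac{q_+}{T^2}+\frac{A_+}{M_+^2}\Big)+\frac{(y')^2h_+}{M_+^2}
\ \ge\ h_+\Big(\frac1T-\frac{y'}{M_+}\Big)^2,\label{up}\\
-\frac{B'}{B^2}+y'\frac{M_-'}{M_-^2}
&=\frac{h_-}{B^2}-y'\Big(\frac{q_-}{B^2}+\frac{A_-}{M_-^2}\Big)+\frac{(y')^2h_-}{M_-^2}
\ \ge\ h_-\Big(\frac1B-\frac{y'}{M_-}\Big)^2.\label{down}
\end{align}
Take $y=e$. Then $M_+-M_-=\int(v-e(x))f(x,v)\,dv=0$ for all $x$. Adding (\ref{up}) and (\ref{down}) gives $(1/B-1/T)'\ge0$ where $e'\ge0$. Where $e'<0$, we have $T'>0>B'$, and the same conclusion holds.

For general $f$, take $f_j$ and $K$ from Lemma \ref{approx}. If $x\in I$, the line $u=x$ meets the boundary of $K$ in at most two points. By dominated convergence, the values $e(x)$, $T(x)$ and $B(x)$ are the limits of their counterparts for $f_j$. The point $(x,e(x))$ lies in $K$, so $T(x)$ and $B(x)$ are positive. Monotonicity passes to the limit.
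\end{proof}

\begin{theorem}\label{cross}
Let $(U,V)$ be $(-1)$-concave with finite means, and suppose that $\E[V\mid U]=U$. There are points $s^-\le s^+$ in the interior of the support of $U$ such that
\[
F_U\le F_V\ \text{on }(-\infty,s^-),\qquad F_U=F_V\ \text{on }[s^-,s^+],\qquad F_U\ge F_V\ \text{on }(s^+,\infty).
\]
Both inequalities are strict wherever $0<F_V<1$.
\end{theorem}

\begin{proof}
By dominated convergence $e$ is continuous on $I$, so $e(x)=x$ throughout $I$. By Theorem \ref{mono}, the sign of $G=F_U-F_V$ is nondecreasing on $I$. To the left of $I$ we have $G=-F_V$, and to the right we have $G=1-F_V$.

The means agree, so $\int G=0$. The strict form of Jensen's inequality gives $\E\sqrt{1+V^2}>\E\sqrt{1+U^2}$, so $G$ is not identically zero. Thus $G$ takes both signs. If it is negative somewhere to the left of $I$, then it is negative at the left endpoint of $I$, and hence somewhere in $I$. The same reasoning applies on the right. So $G$ takes both signs in $I$, and its zeros in $I$ form a nonempty compact interval $[s^-,s^+]$.
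\end{proof}

Let the demands be admissible and let $1\le m<n$. The pair $(\bar D_n,\bar D_m)$ is $(-1)$-concave, and exchangeability gives $\E[\bar D_m\mid\bar D_n]=\bar D_n$. Theorem \ref{cross} therefore applies to $F_n$ and $F_m$. We call the resulting interval $[s^-_{m,n},s^+_{m,n}]$ the \emph{pivot}. The same argument compares $\bar D_n$ with any other weighted average of $D_1,\dots,D_n$. It thus carries the single sign change that \citet{DP} proved for gamma variables over to all admissible distributions.

\begin{theorem}\label{trans}
For admissible demands and $n\ge2$, the expected transshipment amount $\omega_n(X)$ is unimodal in $X$. Its maximizers are exactly the points of $[s^-_{1,n},s^+_{1,n}]$.
\end{theorem}

\begin{proof}
By (\ref{omega}), $\omega_n'=n(F_1-F_n)$. Apply Theorem \ref{cross} to $(\bar D_n,D_1)$.
\end{proof}

\section{Optimal Quantities}

Define the \emph{cut values}
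\[
R^\pm_{m,n}=H_m(s^\pm_{m,n})=H_n(s^\pm_{m,n}).
\]
They satisfy $0<R^-_{m,n}\le R^+_{m,n}<1$. The next theorem is the main result for the game.

\begin{theorem}\label{main}
Let $(D_1,\dots,D_n)$ be admissible, $1\le m<n$, and $0\le t<r-\nu$. Then the following hold.
\begin{center}\small
\begin{tabular}{cc|cc}
Game type & Cut & Quantities & Probabilities of no shortage\\ \hline\hline
Over-pivot & $R>R^+_{m,n}$ & $s^+_{m,n}<X_n\le X_m$ & $F_n(X_n)\ge F_m(X_m)$\\
Pivot & $R^-_{m,n}\le R\le R^+_{m,n}$ & $X_n=X_m$ & $F_n(X_n)=F_m(X_m)$\\
Under-pivot & $R<R^-_{m,n}$ & $X_m\le X_n<s^-_{m,n}$ & $F_n(X_n)\le F_m(X_m)$
\end{tabular}
\end{center}
In the first and third rows, $X_n\ne X_m$ whenever $0<F_m(X_m)<1$. This condition always holds if $t=0$ or $I_m=I_1$, and in particular if $m=1$ or the demands are independent.
\end{theorem}

\begin{proof}
If $R>R^+_{m,n}$, then $X_m$ and $X_n$ both exceed $s^+_{m,n}$ by (\ref{foc}). Theorem \ref{cross} gives
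\[
H_n(X_m)-R=(1-\gamma)\big(F_n(X_m)-F_m(X_m)\big)\ge0,
\]
with strict inequality if $0<F_m(X_m)<1$. Hence $X_n\le X_m$, strictly in that case. The third row follows by reversing the inequalities. In the second row $X_m$ lies in the pivot, where $H_m=H_n$. The last column follows from the identity
\[
(1-\gamma)\big(F_n(X_n)-F_m(X_m)\big)=\gamma\big(F_1(X_m)-F_1(X_n)\big).
\]
Finally, $X_m$ always lies in $I_1$, and $F_m(X_m)=R$ if $t=0$.
\end{proof}

If $\Lambda$ is convex and $a\ge n+1$, then $\Lambda^{a/(n+1)}$ is convex as well. So Theorem \ref{main} covers all exchangeable densities $\Lambda^{-a}$ with finite mean and $a\ge n+1$. It fails for every smaller exponent, even for bounded demands.

\begin{theorem}\label{sharp}
Let $1\le m<n$ and $0<a<n+1$. There is an exchangeable density $\Lambda^{-a}$, with $\Lambda$ convex and with compact support in $(0,\infty)^n$, such that for every $\gamma\in[0,1)$ the difference $X_n-X_m$ changes sign at least three times as $R$ increases.
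\end{theorem}

\begin{proof}
Let $u_*=a/(n+1-a)$, and choose $0<u_0<u_*<u_1$. Let $U$ have a density $w(u)$ proportional to $u^{-a}(1+u)^{n-1}$ on $[u_0,u_1]$. Let $Z$ be independent of $U$ and uniform on the unit ball of the hyperplane $\sum_iz_i=0$. For small $\varepsilon>0$, set
\begin{equation}\label{cone}
D_i=U+\varepsilon(1+U)Z_i .
\end{equation}
These demands are positive and exchangeable, and $\bar D_n=U$. Their support is a truncated convex cone, on which their density is proportional to $(d_1+\dots+d_n)^{-a}$. So the density has the required form.

The variable $\zeta=(Z_1+\dots+Z_m)/m$ is bounded, symmetric and nondegenerate. For fixed $x\in(u_0,u_1)$, Taylor expansion gives
\[
F_m(x)=\E\,F_n\Big(\frac{x-\varepsilon\zeta}{1+\varepsilon\zeta}\Big)
=F_n(x)+\frac{\varepsilon^2\,\E\zeta^2}{2}\,\frac{d}{dx}\big[(1+x)^2w(x)\big]+O(\varepsilon^3).
\]
The derivative has the sign of $x-u_*$. Fix $u_0<x_1<u_*<x_2<u_1$. For small $\varepsilon$, the difference $F_m-F_n$ is negative at $x_1$ and positive at $x_2$. It is also positive near $u_0$, since $F_m(u_0)>0=F_n(u_0)$, and likewise negative near $u_1$. So it takes the signs $+,-,+,-$ in this order inside $I_n$. For $x\in I_n$ and $R=H_n(x)$, we have $X_n=x$, and $X_n-X_m$ has the sign of $F_m(x)-F_n(x)$. Since $H_n$ increases, the theorem follows.
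\end{proof}

\subsection{Interpretation of the Pivot}

Suppose that each newsvendor stocks $x$. Then $T(x)$ is the probability that the $m$ original members are short in total while the enlarged coalition is not, and $B(x)$ is the probability of the reverse. Growth lowers the marginal value of stock exactly when $T(x)>B(x)$. Neither probability need be monotone in $x$, but Theorem \ref{mono} shows that the difference of their reciprocals is.

The pivot takes over the role that the mean plays for normal demands. If the demand vector is symmetric about its mean, then $\mu$ belongs to every pivot and $R^-_{m,n}\le1/2\le R^+_{m,n}$. This recovers, as weak inequalities, the over-mean and under-mean orderings of \citet{HKH}.

The cut values $R^\pm_{1,n}=F_1(s^\pm_{1,n})$ do not depend on $t$, and they also settle the effect of $t$. If $R>R^+_{1,n}$, then $F_n(X_n)>F_1(X_n)$, so by (\ref{foc}) dearer transportation raises $X_n$. If $R<R^-_{1,n}$, it lowers $X_n$.

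Under dependence, the cut values can be arbitrarily close to $1$, even for log-concave demands. To see this, take $a=0$ and $[u_0,u_1]=[1,2]$ in (\ref{cone}), so that the demands are uniform on a convex body. For any fixed $x\in(1,2)$, the expansion gives $F_m(x)>F_n(x)$ for small $\varepsilon$. Hence $R^-_{m,n}>H_n(x)$, and $H_n(x)\to P(U\le x)$ as $\varepsilon\to0$. Reflection gives cut values close to $0$.

Theorem \ref{mono} does not require identical agents. Let the demands be $(-1)$-concave with finite means but possibly different marginals, and let $t=0$. Let $U$ be the total demand and $V$ the demand of a nonempty proper subcoalition. The grand coalition stocks $x=F_U^{-1}(R)$, and a natural share for the subcoalition is $e(x)=\E[V\mid U=x]$. On its own, the subcoalition would stock $F_V^{-1}(R)$. By Theorem \ref{mono}, the sign of the reduction $F_V^{-1}(R)-e(x)$ is nondecreasing in $R$.

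\section{Cut Values for Independent Demands}

In this section $D_1,D_2,\dots$ are independent with a common log-concave density, so every $I_n$ equals the same interval $I$. We use the following standard facts \citep{SW}. Convolutions of log-concave densities are log-concave. A log-concave density $\varphi$ has moments of all orders, its distribution and survival functions are log-concave, and $\varphi(z+\delta)/\varphi(z)$ is nonincreasing on its support for each $\delta>0$.

\begin{theorem}\label{strict}
For independent log-concave demands and all $m<n$, the pivot is a single point $s_{m,n}$. Hence there is a single cut value $R_{m,n}$, and $X_n-X_m$ has the sign of $R_{m,n}-R$.
\end{theorem}

\begin{proof}
Suppose that $s^-<s^+$. Apply (\ref{up}) and (\ref{down}) with $y(x)=x$ to the regular approximations of the density of $(\bar D_n,\bar D_m)$. The sum of the left sides is the derivative of $1/B-1/T+1/M_+-1/M_-$. In the limit this expression vanishes at $s^-$ and $s^+$. Fatou's lemma therefore gives
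\[
\int_{s^-}^{s^+}h_+\Big(\frac1T-\frac1{M_+}\Big)^2dx=0 .
\]
Since $h_+>0$ and $T$, $M_+$ are continuous, $T=M_+$ on the pivot.

Put $k=n-m$ and $\beta=m/n$. Let $\varphi,\Phi$ be the density and distribution function of a sum of $m$ demands, and let $\psi,\Psi$ be those of a sum of $k$ demands. For $a\in mI$ and $b\in kI$, define
\begin{align}
\Gamma(a,b)&=\int_0^\infty\varphi(a+y)\big[y\psi(b-y)-\beta\Psi(b-y)\big]\,dy\label{G1}\\
&=\int_0^\infty\psi(b-y)\big[y\varphi(a+y)-\beta\big(\Phi(a+y)-\Phi(a)\big)\big]\,dy .\label{G2}
\end{align}
The two forms agree by Fubini's theorem. The density of $(\bar D_n,\bar D_m)$ is $mn\,\varphi(mv)\psi(nu-mv)$, so $\Gamma(mx,kx)=\beta(M_+(x)-T(x))$. Let $(a,b)=(ms^-,ks^-)$ and $(a',b')=(ms^+,ks^+)$. Then $\Gamma(a,b)=\Gamma(a',b')=0$. Replacing the demands by their negatives at the outset if necessary, we may assume that $\varphi(a)\le\varphi(a')$.

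Consider the bracket in (\ref{G2}) at $a'$. It vanishes at $y=0$. While $a'+y\in mI$, its derivative is almost everywhere
\[
\varphi(a'+y)\big[1-\beta+y(\log\varphi)'(a'+y)\big],
\]
which is initially positive and stays negative once it becomes negative. Beyond $mI$, the bracket itself is negative. Since $\Gamma(a',b')=0$, the bracket changes sign once, from positive to negative, at some $y_0$ with $b'-y_0\in kI$. The ratio $\rho(y)=\psi(b-y)/\psi(b'-y)$ is nonincreasing. Hence
\[
\Gamma(a',b)=\Gamma(a',b)-\rho(y_0)\Gamma(a',b')\ge0 .
\]

Now let $L=\{y>0:\ a+y\in mI,\ b-y\in kI\}$. On $L$ the function $y\psi(b-y)/\Psi(b-y)$ increases strictly. Since $\Gamma(a,b)=0$, the bracket in (\ref{G1}) is strictly negative on $L$ before some $y_1\in L$, and strictly positive after it. The ratio $\tau(y)=\varphi(a'+y)/\varphi(a+y)$ is nonincreasing on $L$. Hence
\[
\Gamma(a',b)=\Gamma(a',b)-\tau(y_1)\Gamma(a,b)\le0,
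\]
with equality only if $\tau$ is constant on $L$.

Equality does hold, so $\tau=\varphi(a')/\varphi(a)\ge1$ on $L$. By log-concavity, $\varphi$ is nondecreasing on $a+L$. Moreover, $a+L$ cannot reach a finite right endpoint of $mI$, because $\tau$ would vanish near it. So $L=\{y>0:\ b-y\in kI\}$. On this set the bracket in (\ref{G2}) at $a$ is at least $(1-\beta)y\varphi(a+y)>0$. Thus $\Gamma(a,b)>0$, a contradiction. The remaining assertions follow from Theorem \ref{main}.
\end{proof}

We can now classify the whole sequence of quantities.

\begin{theorem}\label{seq}
For independent log-concave demands,
\[
\lim_{n\to\infty}R_{n,n+1}=\gamma F_1(\mu)+(1-\gamma)/2 .
\]
The numbers $\underline R=\inf_nR_{n,n+1}$ and $\overline R=\sup_nR_{n,n+1}$ lie in $(0,1)$. The sequence $X_1,X_2,\dots$ is nonincreasing if and only if $R\ge\overline R$, and nondecreasing if and only if $R\le\underline R$. It is strictly monotone if $R>\overline R$ or $R<\underline R$.
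\end{theorem}

\begin{proof}
Scale the demands to have variance one. They have a density and a finite fourth moment, so the Edgeworth expansion \citep[Section XVI.4]{Feller} gives
\[
F_n(\mu+z/\sqrt n)=N(z)+n^{-1/2}N_1(z)+n^{-1}N_2(z)+o(1/n)
\]
uniformly in $z$. Here $N$ is the standard normal distribution function, and $N_1,N_2$ are fixed polynomials multiplied by $N'$. For fixed $z$, it follows that
\[
(F_{n+1}-F_n)(\mu+z/\sqrt n)=\frac{zN'(z)}{2n}+o(1/n).
\]
If $z\ne0$, this has the sign of $z$ for large $n$. By Theorem \ref{cross}, $\sqrt n\,(s_{n,n+1}-\mu)\to0$. Hence $F_1(s_{n,n+1})\to F_1(\mu)$ and $F_n(s_{n,n+1})\to1/2$, which gives the limit. The limit and every $R_{n,n+1}$ lie in $(0,1)$, and so $\underline R$ and $\overline R$ do too. The rest follows from Theorem \ref{strict}.
\end{proof}

Let $a^*=1.2564\ldots$ be the positive root of $e^a=1+2a$, and let $R^*=1-e^{-a^*}=0.7153\ldots$. The last theorem uses the classical comparison with the exponential distribution through a concave transformation \citep{vZ,BP}.

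\begin{theorem}\label{bounds}
For independent log-concave demands, if $m<n$ and $m$ divides $n$, then $1-R^*\le R_{m,n}\le R^*$. For $(m,n)=(1,2)$, the exponential distribution attains the upper bound and its reflection attains the lower bound.
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and let $G_k$ be the distribution function of their average $\bar\xi_k$. Integration by parts gives
\begin{equation}\label{gamma}
G_{k+1}(a)-G_k(a)=\frac{(ka)^ke^{-ka}}{k!}\left[a\int_0^1\Big(1+\frac wk\Big)^ke^{-aw}\,dw-1\right].
\end{equation}
The bracket increases strictly in $k$, and $G_2(a^*)=G_1(a^*)=R^*$. Hence $G_k(a^*)\ge R^*$ for all $k$.

Since $1-F_m$ is log-concave, $\chi(a)=F_m^{-1}(1-e^{-a})$ is increasing and concave. If $n=km$, then $\bar D_n$ is distributed as the average of $\chi(\xi_1),\dots,\chi(\xi_k)$, which is at most $\chi(\bar\xi_k)$. At $x_m=\chi(a^*)=F_m^{-1}(R^*)$, we therefore have
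\[
F_n(x_m)\ge G_k(a^*)\ge R^*=F_m(x_m).
\]
So $s_{m,n}\le x_m$. The same inequality for the sizes $1$ and $m$ shows that $x_m\le x_1$. Thus $F_m(s_{m,n})$ and $F_1(s_{m,n})$ are at most $R^*$, and so is $R_{m,n}$. For exponential demands, $s_{1,2}=a^*$ and $R_{1,2}=R^*$. Reflecting the demands replaces $R_{m,n}$ by $1-R_{m,n}$, which gives the lower bound.
\end{proof}

Skewness creates a type of game that does not occur with normal demands. For exponential demands, (\ref{gamma}) shows that $s_{n,n+1}$ decreases strictly in $n$. At $R=R_{n,n+1}$ we have $X_{n+1}=s_{n,n+1}>s_{n+1,n+2}$, so the cut values decrease strictly as well. Therefore $\overline R=R^*$ and $\underline R=\gamma(1-1/e)+(1-\gamma)/2$. For $R$ strictly between these values, the optimal quantity first rises with the size of the coalition and then falls. We do not know whether the bounds of Theorem \ref{bounds} hold for all log-concave densities when $m$ does not divide $n$.

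\end{document}
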